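# Overlap and the Minimax Cost of Nonignorable Missingness in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A, Zhang, Zeng and Zhang (2025) show that an unknown selection function does not change the rate of low-rank matrix completion when the signal strength is constant. We determine how far this extends as the signal grows. Consider an $n\times n$ incoherent matrix of fixed rank, sampled at rate $p$. For every response family with variance bounded above and below, the minimax mean squared error is $1/(np)+1/(n^2p\,\Omega)$ up to logarithms, capped at one. Here $\Omega$ measures the overlap of the response distributions. Without incoherence a third term appears, and it is sharp in the exponent for ordinal responses. For Gaussian responses and constant $p$, with entries bounded by $\alpha$ noise standard deviations, the ignorable rate survives until $\alpha^2\approx2\log n$, and no polynomial rate is possible beyond $\alpha^2\approx4\log n$. The row- and column-wise U-statistic estimator, tuned as its theory requires, is already inconsistent at $\alpha^2=\frac12\log n$.

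*Keywords:* missing not at random, minimax lower bound, overlap, incoherence, moment matching

## 1 Introduction

Matrix completion estimates a low-rank parameter from a noisy sample of entries. With a known exponential family and ignorable sampling, the mean squared error at fixed rank is of order $1/(np)$. If the response variance is bounded above and below, this holds up to logarithms and a polynomial in the entry bound $\alpha$ (Negahban and Wainwright, 2012; Lafond, 2015). Incoherence is not needed.

Under nonignorable missingness, the chance of seeing a value depends on that value. Li et al. (2024) eliminate an unknown selection function with the pairwise likelihood of Liang and Qin (2000). A, Zhang, Zeng and Zhang (2025), henceforth AZZZ, use only pairs that share a row or column. Their bound is $1/(np\,\alpha_w^2)$ up to logarithms, where $\alpha_w$ is the least expected curvature of the pairwise loss. It is nearly minimax for constant $\alpha$ and $\alpha_w$. For Gaussian responses, however, $\alpha_w^{-2}$ is of order $\alpha^6e^{2\alpha^2}$. How much of this factor can be removed?

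To our knowledge, other work does not answer this question. Chen et al. (2026) study informative missingness with bounded signals and noise independent of the missing pattern. Ma et al. (2024) and Verchand et al. (2026) give lower bounds for Gaussian means under value-dependent missingness. Our loss discards the common location, so those bounds do not apply.

We give three results. (i) The factor $\alpha_w^{-2}$ cannot be removed for the AZZZ estimator. (ii) Another estimator replaces it by a much smaller additive term, and this term is necessary for every family considered. (iii) In sparse problems, bounded matrices can be polynomially harder than incoherent ones, because small hidden submatrices can imitate independent contamination.

Section 2 describes the model and estimator, and Section 3 states the bounds. Section 4 computes exponents, and Section 5 concludes. All proofs are in the Supplement Material.

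**Notation.** Entries are indexed by $e=(i,j)\in[n]^2$. A rectangle is a product of a row set and a column set. We write $\|\cdot\|$, $\|\cdot\|_\star$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the spectral, nuclear, Frobenius and entrywise maximum norms, and $\wedge$ for the minimum of numbers or measures. Constants $c,C$ depend only on the fixed parameters $d,\kappa,V,\mu,\gamma$ introduced below, and $n$ is large. The notation $x\lesssim y$ means $x\le(\log n)^Cy$.

## 2 Nonignorable Missing Mechanism and Blockwise Estimation

### 2.1 The Observation Model

We use the model of AZZZ. The pairs $(X_e,W_e)$ are independent, $X_e$ has law proportional to $e^{m_ex}\nu_0(dx)$, and
$$\mathbb P(W_e=1\mid X_e)=a_e\pi(X_e).$$
We see $W_e$, and we see $X_e$ when $W_e=1$. Put $\nu=\pi\nu_0$ and $q_e=\mathbb P(W_e=1)$. An observed entry has law $P_{m_e}$, where
$$P_m(dx)=e^{mx-b(m)}\nu(dx).$$
As in AZZZ, the error for $M=(m_e)$ is measured modulo a constant:
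$$\ell(\hat M,M)=\min_{z\in\mathbb R}n^{-2}\|\hat M-M-z\mathbf 1\mathbf 1^\top\|_F^2.$$

**Assumption.**

- **(a)** $\operatorname{rank}M\le d$ and $\|M\|_\infty\le\alpha$, where $1\le\alpha\le\log n$.
- **(b)** $p\le q_e\le\kappa p$ for all $e$.
- **(c)** $|b'(0)|\le V\alpha$, and $1/V\le b''\le V$ on $[-\alpha-1,\alpha+1]$.
- **(d)** (Incoherence, used only when stated.) The orthogonal projections onto the row and column spaces of $M$ have diagonal entries at most $\mu/n$.

Assumption (c) fixes the location and noise scale of the response, so $\alpha$ acts as a signal-to-noise ratio. For $0<\theta\le1$, define
$$\Omega(\theta)=\inf_{|s|,|t|\le\alpha}\ \inf_{x_0}\int(x-x_0)^2\,d(\theta P_s\wedge P_t),\qquad 
\Gamma=\sup_{0<\theta\le1}\theta\left(1\wedge\frac1{n^2p^2\Omega(\theta)}\right)^2.$$
The *overlap* $\Omega(\theta)$ measures the information for comparing a fraction $\theta$ of the entries with the rest. It is a version of the information in the two-sample density ratio model (Qin, 1998). Directly from the definitions,
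$$\Omega(\theta)\ge\theta\,\Omega(1),\qquad \Gamma\le1\wedge\frac1{n^2p^2\Omega(1)}.\tag{1}$$

### 2.2 The Proposed Estimator

The estimator finds blocks on which $M$ is nearly constant, fits each block up to a shift, and aligns the shifts. It uses the constants in (a)–(d), but not $\nu_0$, $\pi$ or $a_e$. For a small constant $c_0$, set
$$R=\lceil50V\log n\rceil,\quad \eta=\frac{c_0}R,\quad K=\lceil(17V\alpha/\eta)^d\rceil,\quad n_0=\lceil(\log n)^6/p\rceil,\quad B=K^2n_0.$$
Put $B_*=0$ under (d), and $B_*=B$ otherwise. Below, $C_1,C_2,C_3$ are sufficiently large constants.

Discard observations with $|X_e|>R$. Assign the others independently and uniformly to folds $O_1,\dots,O_4$. Return zero if $np<(\log n)^{C_1}$ or if a step has no solution.

**Step 1 (partition).** Partition the rows and the columns into at most $K$ parts each, and give each resulting block $A$ a value $\tilde y_A\in\eta\mathbb Z\cap[-R,R]$. Require that on every rectangle in $A$ with both sides at least $n_0$, the first-fold average is within $3\eta$ of $\tilde y_A$. Then discard parts smaller than $20B$.

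**Step 2 (screening, only under (d)).** For a row $i$ in part $I$, compute the following sum over retained column parts:
$$T_i=\frac1{np}\sum_J\Big|\sum_{j\in J:(i,j)\in O_2}(X_{ij}-\tilde y_{I\times J})\Big|.$$
Compute the analogous statistic for columns. Delete all rows and columns whose statistic exceeds $C_2\eta$.

**Step 3 (local fit).** Let $\mathcal N$ be an $n^{-2}$-net, in $\|\cdot\|_\infty$, inside the set of matrices with rank at most $d+1$ and entries bounded by $1/R$. Discretizing the factors gives $\log|\mathcal N|\le Cn\log n$. On each block $A$, obtain $(\hat u_e)_{e\in A}$ by minimizing over $U\in\mathcal N$
$$\sum_{e\in O_3\cap A}\exp\{-u_e(X_e-\tilde y_A)\}.$$
This adapts the interaction screening loss of Vuffray et al. (2016).

**Step 4 (alignment).** Let $A_0$ be a largest block and set $\hat z_{A_0}=0$. For another block $A$, put $\theta=|A|/n^2$.

A *window pair* consists of closed intervals $D<D'$ with endpoints in $n^{-4}\mathbb Z\cap[-2R,2R]$, a gap $g>0$ between them, and lengths at most $g\wedge R^{-1}$. For a rectangle $E$ in a block, define
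$$S_{E,D}(z)=\sum_{e\in O_4\cap E}1_D(X_e)e^{-(\hat u_e+z)X_e},\qquad \Phi_E(z)=\log\frac{S_{E,D'}(z)}{S_{E,D}(z)}.$$
Given $E\subset A$ and $E_0\subset A_0$, let $\hat N$ be the smallest of the four counts of fourth-fold observations from $E$ or $E_0$ that fall in $D$ or $D'$. If $\hat N=0$, set $\mathcal I=\mathbb R$. Otherwise $\Phi_E'\le-g$, so $\Phi_E(z)=\Phi_{E_0}(0)$ has a unique root. Project it onto $[-3\alpha,3\alpha]$, and let $\mathcal I$ be the interval with this center and radius $(\log n)^{C_3}r(g,\hat N)$, where
$$r(g,N)=\frac1{\sqrt{\theta np}}+\frac1g\left(\frac1{\sqrt N}+\frac{B_*}{\sqrt{\theta nN}}+\frac{B_*}N\right).$$

A *trimming* deletes at most $B_*$ rows and $B_*$ columns from each of two rectangles. Choose $\hat z_A\in[-3\alpha,3\alpha]$ and a trimming of $(A,A_0)$ such that $\hat z_A\in\mathcal I$ for every window pair and every further trimming $(E,E_0)$. This rule follows the resilience idea of Steinhardt, Charikar and Valiant (2018).

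Finally, set $\hat m_e=\hat u_e+\hat z_A$ on each retained block, and $\hat m_e=0$ elsewhere.

## 3 Statistical Guarantees and Limits

**Theorem 3.1.** *Under (a)–(c),*
$$\mathbb E\,\ell(\hat M,M)\lesssim1\wedge\left(\frac1{np}+\frac1{n^2p\,\Omega(1)}+\Gamma\right).$$
*Under (d) as well, the term $\Gamma$ can be omitted.*

Poor overlap therefore does not multiply the usual rate. It affects only the polylogarithmically many shifts between blocks.

Our lower bounds hold even with a known response family and mild selection. Fix $\nu_0$ satisfying (c), and compute $P_m,\Omega,\Gamma$ from it. Assume $\kappa p\le1/2$ and $\mu\ge3$. Define
$$\mathcal R=\inf_{\hat M}\sup\mathbb E\,\ell(\hat M,M),$$
where the supremum is over all $\pi:\mathbb R\to[1/2,1]$ and all $M,(a_e)$ satisfying (a) and (b). Define $\mathcal R_{\rm inc}$ by also imposing (d).

Such a $\pi$ changes every density by a factor in $[1/2,2]$. It preserves (c) with $3V$ in place of $V$, and changes $\Omega$ and $\Gamma$ by constant factors. Thus Theorem 3.1 bounds both risks.

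**Theorem 3.2.** *For every $\nu_0$ satisfying (c),*
$$\mathcal R\ge\mathcal R_{\rm inc}\ge c\left[\frac1{\log^2n}\wedge\left(\frac1{np}+\frac1{n^2p\,\Omega(1)}\right)\right].$$
*Matrices of rank at most one with $q_e\equiv p$ suffice.*

This determines $\mathcal R_{\rm inc}$ up to logarithms, for each family separately. By (1), it also determines $\mathcal R$ when $p\gtrsim1$. For sparse sampling, we show that $\Gamma$ is necessary for the following ordinal responses.

**Assumption.**

- **(e)** $\nu_0$ is supported on a finite set $\mathcal X\subset\mathbb Z$, and each $x\in\mathcal X$ has $P_m(\{x\})\ge0.9$ for some $|m|\le\alpha$.

**Theorem 3.3.** *For every $\gamma>0$ there are constants $d_0(\gamma)$ and $\kappa_0(\gamma)$ with the following property. Under (c) and (e), if $d\ge d_0$, $\kappa\ge\kappa_0$ and $n$ is large, then*
$$\mathcal R\ge n^{-\gamma}\Gamma.$$

All three terms of Theorem 3.1 are therefore needed in the AZZZ model, which neither specifies the family nor assumes incoherence.

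The proof turns a small total variation distance into indistinguishability, as in lower bounds for Huber contamination (Chen, Gao and Ren, 2018). Our model allows no contamination, so we simulate it at bounded rank. We plant sparse blocks whose observed graphs agree in all component counts except the number of isolated edges. This is a graph version of moment matching (see Wu and Yang, 2019).

We next turn to the AZZZ estimator $\hat M_\lambda$. It minimizes $\mathcal L(U)+\lambda\|U\|_\star$ over $\|U\|_\infty\le\alpha$, where
$$\mathcal L(U)=\frac1n\sum_{e\sim e'}W_eW_{e'}\log\big(1+e^{-(X_e-X_{e'})(u_e-u_{e'})}\big)$$
and the sum is over ordered pairs sharing a row or column. Their theory requires $\lambda\ge2\|\nabla\mathcal L(M)\|$. Their constant $\alpha_w$ is the minimum over such observed pairs of $\mathbb E[Y^2/(4+4\cosh2\alpha Y)]$, with $Y=X_e-X_{e'}$.

**Theorem 3.4.** *Let $M=\alpha uv^\top$, where $\alpha\ge1$ and $u,v\in\{\pm1\}^n$ have sum zero. Let $X_e\sim N(m_e,1)$ be observed completely at random at rate $p\ge C/n$. Then $\alpha_w\asymp\alpha^{-3}e^{-\alpha^2}$. With probability at least $1/2$, every $\lambda\ge2\|\nabla\mathcal L(M)\|$ satisfies*
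$$\ell(\hat M_\lambda,M)\ge c\left(\alpha^2\wedge\frac1{np\,\alpha_w^2}\right).$$

The dependence on $\alpha_w$ in their Theorem 3.2 is thus exact for their estimator.

## 4 Examples

Consider the Gaussian family and its ordinal version, which has base measure
$$\nu_0=\sum_{x\in3\mathbb Z,\ |x|\le\alpha}e^{-x^2/2}\delta_x,\qquad\alpha\ge3.$$
Both satisfy (c) with an absolute constant $V$. The second satisfies (e), by taking $m=x$.

In both cases the density of $\theta P_s\wedge P_t$ is comparable to
$$h(x)=\theta e^{-(x-s)^2/2}\wedge e^{-(x-t)^2/2}.$$
The function $\log h$ is strongly concave, peaks in $[-\alpha,\alpha]$, and is $2\alpha$-Lipschitz there. Hence the inner infimum defining $\Omega$ equals $e^{O(\alpha)}\max h$. This maximum is smallest when $|s-t|=2\alpha$, which gives
$$\Omega(\theta)=e^{-z^2/2+O(\alpha)}\quad\text{for }\theta=e^{-2\alpha(z-\alpha)},\quad\alpha\le z\le2\alpha.$$
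For smaller $\theta$, we get $\Omega(\theta)=\theta e^{O(\alpha)}$.

Ignoring the factors $e^{O(\alpha)}$, the ratio $\theta/\Omega(\theta)^2$ decreases in $\theta$. The supremum defining $\Gamma$ is therefore reached where $\Omega(\theta)=(np)^{-2}$, or at $\theta=1$ if there is no such point. Substitution gives the following.

**Corollary 4.1.** *Let $np\asymp n^\rho$ and $\alpha^2=\tau\log n$, with fixed $0<\rho\le1$ and $\tau>0$. Put*
$$\zeta_{\rm inc}=\big[\rho\wedge(1+\rho-\tau/2)\big]_+,\qquad 
\zeta=\zeta_{\rm inc}\wedge\big[2\rho-2(\sqrt\tau-\sqrt\rho)_+^2\big]_+.$$
*For both families, $\mathcal R_{\rm inc}=n^{-\zeta_{\rm inc}+o(1)}$ and $\mathcal R\le n^{-\zeta+o(1)}$. For the ordinal family, $\mathcal R\ge n^{-\zeta-\gamma}$ once $d$ and $\kappa$ are large enough in terms of $\gamma>0$.*

| Setting | Rate $n^{-\rho+o(1)}$ holds for | No polynomial rate for |
|---|---|---|
| Minimax, incoherent, either family | $\tau\le2$ | $\tau\ge2+2\rho$ |
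| Minimax, bounded, ordinal, large fixed $d,\kappa$ | $\tau\le2\wedge(\frac32+\sqrt2)\rho$ | $\tau\ge4\rho$ |
| AZZZ estimator, Gaussian | no $\tau>0$ | $\tau\ge\rho/2$ |

In the middle row, "no polynomial rate" means that no positive exponent works for all fixed $d,\kappa$.

Lower noise can thus make estimation harder. For dense Gaussian data with entries bounded by one, the minimax error is $n^{-1+o(1)}$ at noise variance one. After rescaling, Theorem 3.2 shows that it is at least $c/\log^3n$ at variance $1/(5\log n)$.

## 5 Conclusion

An unknown selection function costs only logarithms over a much wider range of signal strengths than the pairwise analysis suggests. Beyond that range it has an unavoidable polynomial cost, which can be larger without incoherence.

Several questions remain. Our estimator uses exhaustive search, and its logarithmic exponent depends on the rank. We have proved that $\Gamma$ is necessary for ordinal families and sufficiently large constant $d,\kappa$. We do not know whether it is necessary at rank one, or for a known continuous family.

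## Supplement Material

Under (c), $|b'|\le3V\alpha$ on $[-\alpha-1,\alpha+1]$. Hence $\int e^{|x|/2}dP_m\le2n^{3V/2}$ for $|m|\le\alpha+1/2$. For these $m$,
$$\int_{|x|>R}e^{|x|/4}\,dP_m\le n^{-10}.\tag{2}$$

### S.1 Proof of Theorem 3.1

The loss never exceeds $C\alpha^2$. We may therefore assume $np\ge(\log n)^{C_1}$ and $\Omega(1)\ge n^{-4}$, and ignore events of probability $O(n^{-2})$.

**Truncation.** Discarding large observations replaces $\nu$ by its restriction to $[-R,R]$. By (2), the new family has $1/(2V)\le b''\le2V$ on $|m|\le\alpha+1/2$, and $q_e\ge p/2$. The overlap decreases by at most $C\theta n^{-10}$, so by (1) it loses at most a factor two. We use this family from now on and put $y_e=b'(m_e)$. Changing $m$ by $O(1/R)$ now changes its density by a bounded factor.

**Sampling.** Fix a finite collection $\mathcal G$ of arrays with entries in $[0,1]$. By Bernstein's inequality, with probability at least $1-n^{-5}$, every $f\in\mathcal G$ and every fold satisfy
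$$cp\sum_ef_e-C\log(n|\mathcal G|)\le\sum_{e\in O_k}f_e\le Cp\sum_ef_e+C\log(n|\mathcal G|).\tag{3}$$
In particular, each row and column contains at most $Cnp$ observations. There are at most $n^{k+k'}$ rectangles of size $k\times k'$. So each rectangle $E$ with sides at least $n_0$ contains $\asymp p|E|$ observations from each fold. Given the four sets $O_k$, the observed values are independent with laws $P_{m_e}$.

**Step 1.** By Hoeffding's inequality and the same count, on every such rectangle the first-fold average of $X_e-y_e$ is at most $\eta$ in absolute value.

The rows of $M$ lie in a ball of radius $\alpha$ in a normed space of dimension at most $d$. A volume argument splits them into at most $K$ classes of $\ell_\infty$-diameter at most $\eta/(4V)$. Split the columns likewise. On each product of classes, $y_e$ varies by at most $\eta$. These classes solve Step 1.

Now take the solution actually chosen. Call a row or column *exceptional* if its class meets its chosen part in fewer than $n_0$ elements. There are at most $B$ exceptional rows and $B$ exceptional columns. Any entry outside them lies in a rectangle with sides at least $n_0$ that is contained in both its block $A$ and a product of classes. Hence $|y_e-\tilde y_A|\le5\eta$. It follows that $\tilde y_A=b'(\vartheta_A)$ for some $\vartheta_A$, and that all such entries satisfy
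$$|m_e-\vartheta_A|\le10V\eta.\tag{4}$$
Exceptional and discarded lines contain at most $CKBn\lesssim n/p$ entries. They contribute $\lesssim1/(np)$ to the loss.

**Step 2.** Under (d), all entries of the two projections are bounded by $\mu/n$. Thus every vector $z$ in the row or column space satisfies
$$\|z\|_\infty\le\mu\|z\|_1/n.\tag{5}$$
By (4) and (5), two nonexceptional columns in one part differ by at most $C\eta$ in *every* row.

Given the first fold, the events $e\in O_2$ are independent and have probability at most $\kappa p$. So each row has at most $C(pKB+\log n)\le\eta np/R$ second-fold observations in exceptional or discarded columns. By Hoeffding's inequality, replacing $X_e$ by $y_e$ changes $T_i$ by at most $CKR\sqrt{\log n/(np)}\le\eta$.

Let $i'$ be a nonexceptional row in the part containing $i$. The preceding facts give
$$T_i=\frac1{np}\sum_{j:(i,j)\in O_2}|y_{ij}-y_{i'j}|+O(\eta).$$
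Applying (3) to all pairs $(i,i')$ yields
$$c\,\|M_{i\cdot}-M_{i'\cdot}\|_1/n-C\eta\le T_i\le C\|M_{i\cdot}-M_{i'\cdot}\|_1/n+C\eta.$$
So nonexceptional rows survive when $C_2$ is large. By (5), every survivor is within $C\eta$ of row $i'$ entrywise. The same holds for columns. These constants do not depend on $c_0$, so for small $c_0$ all surviving entries satisfy $|m_e-\vartheta_A|\le1/R$.

With or without (d), each retained block $A$ now has sides at least $19B$. It contains a *core* $A^\circ$, obtained by deleting at most $B_*$ rows and $B_*$ columns, on which $|m_e-\vartheta_A|\le1/R$.

**Step 3.** Put $u_e^*=(m_e-\vartheta_A)1_{A^\circ}(e)$. This matrix belongs to the set covered by $\mathcal N$. Write $l_e(u)=e^{-u(X_e-\tilde y_A)}$. On the core,
$$\mathbb E\,l_e(u)=\exp\{b(m_e-u)-b(m_e)+u\,b'(\vartheta_A)\}.$$
Its derivative vanishes at $u_e^*$. For $|u|\le1/R$, its second derivative is at least $e^{-2}/(2V)$, and $l_e$ is bounded by $e^2$ and $CR$-Lipschitz.

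Condition on the four sets $O_k$ and the values in the first two folds. Bernstein's inequality gives, for all $U\in\mathcal N$,
$$\sum_{O_3\cap A^\circ}\{l_e(u_e)-l_e(u_e^*)\}\ge c\sum_{O_3\cap A^\circ}(u_e-u_e^*)^2-CR^2n\log n.$$
For the minimizer, the left side is at most $CR+CB_*np\lesssim n$. These two terms account for the net approximation and the observations outside the core.

Set $\varepsilon_e=u_e^*-\hat u_e$. Apply (3) to the arrays $1_E(e)[(m_e-\vartheta-u_e)^2\wedge1]$, over all rectangles $E$, net points $U$ and possible values $\vartheta$ of $\vartheta_A$. This collection has logarithmic size $O(n\log n)$. Therefore
$$\sum_{A^\circ}\varepsilon_e^2\lesssim n/p,\qquad\sum_{O_4\cap A^\circ}\varepsilon_e^2\lesssim n.\tag{6}$$

**Step 4: validity of the intervals.** Condition also on the third-fold values. Put $z^*=\vartheta_A-\vartheta_{A_0}\in[-3\alpha,3\alpha]$. Consider all $(E,E_0)$ that result from two trimmings and lie inside the cores.

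For a window pair, let $N$ be the minimum of $p|A'|P_{\vartheta_{A'}}(D'')$ over $A'\in\{A,A_0\}$ and $D''\in\{D,D'\}$. If $N=0$, then $\mathcal I=\mathbb R$. Otherwise define
$$\varphi(v)=\log\frac{\int_{D'}e^{vx}d\nu}{\int_De^{vx}d\nu},\qquad\text{so that } g\le\varphi'\le3g.$$

The mean of the $e$-th term of $S_{E,D}(z^*)$ is
$$e^{-b(m_e)}\int_De^{(\vartheta_{A_0}+\varepsilon_e)x}d\nu.$$
Across the core, these means agree within constant factors. Replacing $D$ by $D'$ multiplies the $e$-th mean by $e^{\varphi(\vartheta_{A_0}+\varepsilon_e)}$. Since $g|\varepsilon_e|\le C$, (6) and Cauchy–Schwarz give
$$\left|\log\frac{\mathbb ES_{E,D'}(z^*)}{\mathbb ES_{E,D}(z^*)}-\varphi(\vartheta_{A_0})\right|\le\frac{Cg}{|O_4\cap E|}\sum_{O_4\cap E}|\varepsilon_e|\lesssim\frac g{\sqrt{\theta np}}.\tag{7}$$
The same bound holds for $E_0$ at $z=0$.

Within each of these four sums, the possible nonzero terms agree within constant factors, because $|\hat u_eX_e|\le1$ and the windows have length at most $1/R$. Write each sum as the sum over the core minus the sum over the deleted lines. Both blocks have sides at least $\theta n$, so the deleted lines carry a fraction at most $CB_*/(\theta n)$ of the mean. There are $n^{O(B_*)}$ deletions and $n^{O(1)}$ window pairs. By Bernstein's inequality, all four sums and all four counts simultaneously have relative error at most
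$$\epsilon=(\log n)^C\left(\frac1{\sqrt N}+\frac{B_*}{\sqrt{\theta nN}}+\frac{B_*+1}N\right).$$

If $\epsilon\le1/2$, then $\hat N\asymp N$. By (7) and $\Phi_E'\le-g$, we get $z^*\in\mathcal I$ for large $C_3$.

If $\epsilon>1/2$, then $N$ and $\hat N\le CN(1+\epsilon)$ are both $\lesssim1+B_*+B_*^2/(\theta n)$. Since $g\le4R$, both $r(g,N)$ and $r(g,\hat N)$ are $\gtrsim1$. For large $C_3$, the interval contains all of $[-3\alpha,3\alpha]$.

Thus $z^*$ is feasible, by trimming to the cores. For any feasible $\hat z_A$, use the further trimming to remove all non-core lines. Then $\hat z_A$ and $z^*$ lie in the same intervals. In both cases above, every window pair gives
$$|\hat z_A-z^*|\lesssim1\wedge r(g,N).\tag{8}$$

**Step 4: an informative window pair.** Let $\omega=\theta P_{\vartheta_A}\wedge P_{\vartheta_{A_0}}$, and let $x_0$ be a median of $\omega$. Both parameters are within $1/R$ of $[-\alpha,\alpha]$, so
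$$\int(x-x_0)^2d\omega\ge c\,\Omega(\theta)\ge c\,\theta n^{-4}.$$
Points within $n^{-3}$ of $x_0$ contribute at most $\theta n^{-6}$. By dyadic decomposition, after a reflection if necessary, some $h\ge n^{-3}$ satisfies
$$h^2\omega([x_0+h,x_0+2h])\gtrsim\Omega(\theta).$$

Cover $[-R,x_0]$ by $[x_0-h,x_0]$ and $O(\log n)$ intervals $[x_0-2^{k+1}h,x_0-2^kh]$. One of these has mass $\gtrsim\omega(\mathbb R)$. We now have two intervals with gap $g'\ge h$ and lengths at most $g'$.

Intersect each with $[-R,R]$ and split it into $O(R^2)$ pieces of length at most $(g'\wedge R^{-1})/4$. Keep the heaviest piece of each and round outward to the grid. Since $|A_0|\gtrsim n^2$, the resulting window pair satisfies
$$g^2N\gtrsim n^2p\,\Omega(\theta),\qquad gN\gtrsim n^2p\,\Omega(\theta).$$

Put $x=1/(n^2p^2\Omega(\theta))$. From (1), (8) and $B\lesssim1/p$,
$$\theta|\hat z_A-z^*|^2\lesssim\frac1{np}+\frac1{n^2p\,\Omega(1)}+1_{\{B_*>0\}}\,\theta\left[1\wedge\Big(\frac x{\theta np}+x^2\Big)\right].$$
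Considering $x\le1$ and $x>1$ separately bounds the last term by $1/(np)+\Gamma$. On the core,
$$\hat m_e-m_e+\vartheta_{A_0}=\hat z_A-z^*-\varepsilon_e.$$
Use (6) and sum over the $K^2\lesssim1$ blocks. ∎

### S.2 Proof of Theorem 3.2

Write $d_H$ for the Hellinger distance. The next lemma shifts one group of entries and hides the shift in the selection function.

**Lemma S.1.** *Let $0<\theta\le1$ and $0<\delta\le1/(8R)$. There are $s,s',t\in[-\alpha,\alpha]$ with $|s-s'|=\delta$, and a function $\pi:\mathbb R\to[1/2,1]$, such that the family $P'$ generated by $\pi\nu_0$ satisfies $|\log(dP'_m/dP_m)|\le4R\delta$ and*
$$\theta\, d_H^2(P_s,P'_{s'})+d_H^2(P_t,P'_t)\le C\delta^2\{\Omega(\theta)+n^{-10}\}.$$
*Under (e), we can also require*
$$\theta\|P_s-P'_{s'}\|_1+\|P_t-P'_t\|_1\le C\delta\,\Omega(\theta).$$

*Proof.* Choose $s,t,x_0$ attaining $\Omega(\theta)$ within a factor two. Project $x_0$ onto $[-R,R]$, which does not increase the integral over that interval. Let
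$$S=\{x\in[-R,R]:\theta\,(dP_s/dP_t)(x)\ge1\}.$$
Choose $\epsilon=\pm\delta$ so that $s'=s-\epsilon\in[-\alpha,\alpha]$, and set
$$\pi(x)=2^{-1/2}\exp\{\epsilon(x-x_0)1_S(x)\}.$$
The exponent is bounded by $2R\delta\le1/4$. This gives the range of $\pi$ and the density bound. Moreover,
$$P'_{s'}\propto e^{-\epsilon(x-x_0)1_{S^c}}P_s,\qquad P'_t\propto e^{\epsilon(x-x_0)1_S}P_t.$$

If $Q\propto e^fP$, then $d_H(P,Q)\le2\|e^{f/2}-1\|_{L^2(P)}$ and $\|P-Q\|_1\le2\|e^f-1\|_{L^1(P)}$. On $[-R,R]$ we have $\theta1_{S^c}P_s+1_SP_t=\theta P_s\wedge P_t$. Together with (2), this proves the Hellinger bound.

Under (e), (2) forces $\mathcal X\subset[-R,R]$. Replace $x_0$ by a nearest integer $x_1$. For every integer $x$,
$$|x-x_1|\le(x-x_1)^2\le4(x-x_0)^2.$$
Both bounds follow. ∎

Apply the lemma with $\theta=1$. Under the first hypothesis, $\lfloor n/2\rfloor$ rows equal $s$, the others equal $t$, and the selection function is constant. Under the second, replace $s$ by $s'$ and use $\pi$. In each case choose $a_e=p/\mathbb E\pi(X_e)\le1$, so that $q_e=p$.

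Both matrices have rank at most one and satisfy (d) with $\mu=3$. The loss between them is at least $c\delta^2$. The squared Hellinger distance between the data laws is at most $Cn^2p\delta^2\{\Omega(1)+n^{-10}\}$. Le Cam's two-point bound gives
$$\mathcal R_{\rm inc}\ge c\,[R^{-2}\wedge(n^2p\,\Omega(1))^{-1}].$$

For the remaining term, take constant selection and $M=\delta\xi\mathbf 1^\top$. Here $\xi=(w,-w)$ with $w\in\{\pm1\}^{\lfloor n/2\rfloor}$, padded with a zero if necessary. These matrices have mean zero and satisfy (d). Changing one sign gives Kullback–Leibler divergence at most $4Vnp\delta^2$. Assouad's lemma, applied to the centered estimator with $\delta^2=c(1\wedge(np)^{-1})$, gives $\mathcal R_{\rm inc}\ge c\delta^2$. Both testing bounds are in Tsybakov (2009, Chapter 2). ∎

### S.3 Proof of Theorem 3.3

Fix $0<\gamma<1$. It suffices to prove $\mathcal R\ge n^{-3\gamma}\Gamma$. If $p>n^{-\gamma}$ or $\Gamma\le n^\gamma/(np)$, this follows from Theorem 3.2 and (1). We therefore assume
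$$p\le n^{-\gamma},\qquad 1\ge\Gamma>n^\gamma/(np).\tag{9}$$
Put $L=\lceil4/\gamma\rceil$, $\xi=n^{-\gamma/4}$ and $\beta=C_Lp$, with $C_L$ chosen below.

Let $\mathcal G(k,\beta')$ be the following random bipartite multigraph. Its two sides have independent Poisson$(k)$ sizes, and each opposite pair receives an independent Poisson$(\beta')$ number of edges.

**Lemma S.2 (matching components).** *There are $k_l\asymp\xi/\beta$ and $\beta_l\asymp\beta$, for $1\le l\le L$, with constants depending only on $L$, such that the following unlabeled graphs are $o(1)$ apart in total variation once isolated vertices are removed:*

1. *the disjoint union of independent $\mathcal G(k_l,\beta_l)$ over odd $l$;*
2. *the corresponding union over even $l$, together with an independent Poisson$(\xi^2/\beta)$ number of isolated edges.*

*Proof.* First consider one graph with $k\asymp\xi/\beta$ and $\beta'\asymp\beta$. By (9), $1\le k\le n$. Put $u=ke^{-\beta'k}$. All isomorphisms below preserve the two sides.

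Let $\tilde{\mathbb P}$ be the law of a forest with independent Poisson component counts, in which a tree $T$ with $t\le L$ edges has mean count
$$u^{t+1}\beta'^{\,t}/|\operatorname{Aut}T|.\tag{10}$$
Single vertices are included. We claim that the law $\mathbb P$ of $\mathcal G(k,\beta')$ is within $o(1)$ of $\tilde{\mathbb P}$.

Under $\mathbb P$, the expected number of cycles, including double edges, is $O(\xi^2)$. The expected number of subtrees with $L+1$ edges is $O(n\xi^{L+1})=o(1)$. So the support of $\tilde{\mathbb P}$ has probability $1-o(1)$.

Take a forest $F$ in this support, with side sizes $a,a'$ and $f$ edges. Then
$$\mathbb P(F)=\frac{e^{-2k}k^{a+a'}\beta'^{\,f}e^{-\beta'aa'}}{|\operatorname{Aut}F|}=c_ne^{-Z}\,\tilde{\mathbb P}(F),\qquad Z=\beta'(a-k)(a'-k),\tag{11}$$
where $c_n$ does not depend on $F$. We used $|\operatorname{Aut}F|=\prod_TN_T!\,|\operatorname{Aut}T|^{N_T}$, with $N_T$ the component counts.

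Under $\mathbb P$, we have $\mathbb E|Z|\le\beta'k=o(1)$. Under $\tilde{\mathbb P}$, Cayley's formula gives
$$\tilde{\mathbb E}a=\sum_{j=1}^{L+1}\frac{j^{j-1}}{j!}u^j\beta'^{\,j-1}=k+O(k\xi^{L+1})=k+o(1).$$
Here we used the identity $\sum_{j\ge1}j^{j-1}(ze^{-z})^j/j!=z$ for $0\le z\le1$. The variance of $a$ is at most $(L+1)k$, and the same facts hold for $a'$. So $\tilde{\mathbb E}|Z|=o(1)$ too.

Both laws therefore concentrate on a common set where (11) holds and $Z=o(1)$. This forces $c_n\to1$ and proves the claim.

Now choose
$$u_l=\binom Ll\frac{\xi}{l\beta},\qquad\beta_l=l^2\beta\Big/\binom Ll,$$
and solve $k_le^{-\beta_lk_l}=u_l$ with $k_l\in[u_l,2u_l]$. This is possible because $u_l\beta_l=l\xi\to0$. For a tree with $1\le t\le L$ edges, the sum of (10) over odd $l$ minus the sum over even $l$ is
$$\frac{\xi^{t+1}}{\beta|\operatorname{Aut}T|}\sum_{l=1}^L(-1)^{l-1}\binom Ll\,l^{t-1}=\frac{\xi^2}\beta\,1_{\{t=1\}}.$$
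Adding independent Poisson counts proves the lemma. ∎

**Lemma S.3 (masking at bounded rank).** *Let $P^0=P$, and let $P^1=P'$ come from Lemma S.1 with $\delta\le n^{-\gamma}$. For $h=0,1$, let $Q_h=P^h_{s_h}$ with $|s_h|\le\alpha$. Suppose that*
$$n^\gamma/(6p)\le n'\le n,\qquad n'np^2\|Q_0-Q_1\|_1=O(n^{-\gamma}).$$
*Then there are two priors on $n'\times n$ arrays $(M,q)$ with these properties:*

- *They satisfy (a) and (b), with $d,\kappa$ depending only on $\gamma$.*
- *Under prior $h$, $m_e=s_h$ outside $O(n^{-\gamma/2}p^{-2})$ entries.*
- *The marginal data laws, generated from $P^0$ and $P^1$ respectively, are $o(1)$ apart in total variation.*

*Proof.* **Common mixtures.** Put $H=R^2$, and let $\mathbb U$ be the group of $H$-th roots of unity. Define
$$G=\frac1H\sum_{z\in\mathbb U}P^0_{\alpha\operatorname{Re}z}.$$
The levels $\alpha\operatorname{Re}z$ are $o(1)$-dense in $[-\alpha,\alpha]$. Also $\|P_m-P_{m'}\|_1\le\sqrt V|m-m'|$ and $\|P^1_m-P^0_m\|_1=O(Rn^{-\gamma})$. By (e), each $x\in\mathcal X$ therefore has a level at which both families give it mass at least $3/4$. Different $x$ have different levels.

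For each $h$, the square matrix with these probability vectors as columns is within $1/2$ of the identity in $\ell_1$ operator norm. Its inverse has norm at most two. Consequently, every signed measure $\tilde G$ on $\mathcal X$ with mass one and $\|\tilde G-G\|_1\le1/(8H)$ can be written, for either $h$, as
$$\tilde G=\sum_{z\in\mathbb U}w_z^hP^h_{\alpha\operatorname{Re}z},\qquad\frac1{2H}\le w_z^h\le\frac3{2H}.\tag{12}$$

Set $G_1=G$ and $G_0=G+n'n\beta^2\xi^{-2}(Q_1-Q_0)$. Then $\|G_0-G\|_1=O(n^{-\gamma/2})$, so (12) shows that $G_0$ is a probability measure. By construction,
$$\beta Q_0+\frac{\xi^2}{\beta n'n}G_0=\beta Q_1+\frac{\xi^2}{\beta n'n}G_1.\tag{13}$$

**An auxiliary experiment.** Under hypothesis $h$, give each entry an independent Poisson$(\beta)$ number of points, marked independently from $Q_h$. Add the edges of the $L$ graphs in Lemma S.2, sending their vertices to independent uniform rows and columns. Mark edges of odd graphs independently from $G_h$, and edges of even graphs from $G_{1-h}$. An entry is missing if it has no point. Otherwise report the mark of a uniformly chosen point.

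By Lemma S.2, at a cost of $o(1)$ we may replace the odd graphs by a new copy of the even graphs plus isolated edges. There is then one copy of the even graphs with each mark law, whichever hypothesis holds. The background and isolated edges together form a Poisson process with per-entry intensity (13). Thus the two auxiliary data laws are $o(1)$ apart.

Put $k=\xi/\beta\to\infty$. The number of vertices of one graph placed in a given line is Poisson with mean $O(n^{-\gamma})$. With probability $1-o(1)$, all these numbers are at most $L$, and there are $O(k)$ vertices in total. Restrict to this event and condition on the placement.

The multiplicities divide the rows, and the columns, into at most $(L+1)^L$ types. The entries are now independent, and identically distributed on each product of types. On a product where no graph contributes, take $m_e=s_h$ and $q_e=1-e^{-\beta}$.

Every other product has sides $O(k)$ and intensity $\beta Q_h+\beta''\tilde G$. Here $\beta''\asymp\beta$, and $\tilde G$ is a convex combination of $G_0$ and $G_1$. By (12), the observed part of each entry's law is
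$$v_0P^h_{s_h}+\sum_{z\in\mathbb U}v_zP^h_{\alpha\operatorname{Re}z},\qquad v_0\asymp\beta,\quad v_z\asymp\beta/H.\tag{14}$$
The constants in these comparisons depend only on $L$.

**Realization at bounded rank.** On each such rectangle, give the rows and columns fresh independent uniform phases $\phi_i,\phi_j'$ in $\mathbb G=\{\pm1\}\times\mathbb U$. Define
$$(m_{ij},q_{ij})=\begin{cases}(s_h,\ 2v_0),&\phi_i\phi_j'=(1,z),\\(\alpha\operatorname{Re}z,\ 2Hv_z),&\phi_i\phi_j'=(-1,z).\end{cases}$$
As a function of the phase product, $m_{ij}$ is a combination of six characters. So the rectangle has rank at most six, and the total rank is bounded in terms of $L$. All $q_{ij}$ are comparable to $\beta$, so a large $C_L$ gives (b). Only $O(k^2)$ entries differ from $s_h$.

It remains to compare this rectangle with independent draws from (14). Let $F_\phi$ be the law of one datum at phase $\phi$. Its average $\bar F$ is the law specified by (14). Since $dF_\phi/d\bar F\le2H$ and $\|F_\phi-\bar F\|_1\le C\beta$, we have $\chi^2(F_\phi,\bar F)\le CH\beta$. By Cauchy–Schwarz, the function
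$$\mathcal K(\phi,\tilde\phi)=\int\frac{dF_\phi}{d\bar F}\frac{dF_{\tilde\phi}}{d\bar F}\,d\bar F-1$$
is bounded in absolute value by $CH\beta$. Its mean on $\mathbb G^2$ is zero.

Let $\psi_i,\psi_j'$ be independent and uniform on $\mathbb G^2$, and put $Y(\psi)=\sum_i\mathcal K(\psi_i\psi)$. Given the row phases, $Y$ has mean zero in $\psi$. Expanding the squared likelihood ratio of the rectangle and applying Hoeffding's lemma to the columns gives
$$1+\chi^2=\mathbb E\prod_{i,j}\{1+\mathcal K(\psi_i\psi'_j)\}\le\mathbb E\,e^{\sum_jY(\psi'_j)}\le\mathbb E\,e^{Ck\max_\psi Y(\psi)^2}.$$
Each $Y(\psi)$ is centered and sub-Gaussian with variance proxy $CkH^2\beta^2$. Hence
$$\chi^2\le\sum_{\psi\in\mathbb G^2}\mathbb E\big(e^{CkY(\psi)^2}-1\big)\le CH^4k^2\beta^2=CH^4\xi^2=o(1).$$
Sum the total variation errors over the bounded number of rectangles, and average over placements. ∎

To finish the theorem, choose $\theta$ with $\theta x^2\ge\Gamma/2$, where $x=1\wedge(n^2p^2\Omega(\theta))^{-1}$. Apply Lemma S.1 with $\delta=n^{-\gamma}x$. Let $M^0$ equal $s$ on $\lceil\theta n/2\rceil$ rows and $t$ elsewhere. Obtain $M^1$ by replacing $s$ with $s'$.

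By (9), both groups have at least $n^\gamma/(6p)$ rows. In each group,
$$n'np^2\|Q_0-Q_1\|_1\le Cn^2p^2\delta\,\Omega(\theta)\le Cn^{-\gamma}.$$
Apply Lemma S.3 independently to the two groups, and realize each $q_e$ by $a_e=q_e/\mathbb E\pi(X_e)\le1$. This gives two admissible priors whose data laws are $o(1)$ apart.

The two centers satisfy
$$\ell(M^0,M^1)\ge c\theta\delta^2\ge cn^{-2\gamma}\Gamma\ge cn^{-\gamma}/(np).$$
Every matrix under prior $h$ satisfies
$$\ell(M,M^h)\le C\alpha^2n^{-\gamma/2}(np)^{-2}\le C\alpha^2n^{-3\gamma/2}/(np)=o(\theta\delta^2).$$
Since $\sqrt\ell$ is a pseudometric, choosing the nearer center turns an estimator into a test between the priors. The two error probabilities of any test sum to at least $1-o(1)$. Thus $\mathcal R\ge cn^{-2\gamma}\Gamma\ge n^{-3\gamma}\Gamma$. ∎

### S.4 Proof of Theorem 3.4

**Curvature.** For entries of opposite sign, $Y=X_e-X_{e'}$ has density $c\,e^{-\alpha^2\pm\alpha y-y^2/4}$. Hence
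$$\mathbb E\,Y^2e^{-k\alpha|Y|}\asymp\alpha^{-3}e^{-\alpha^2}\qquad(k=3/2\text{ or }2).$$
Entries of equal sign give order $\alpha^{-3}$. The case $k=2$ proves the formula for $\alpha_w$.

Only opposite-sign pairs contribute to $\partial_t^2\mathcal L(tM)$. For $t\in[3/4,1]$, each observed pair contributes at most $4\alpha^2Y^2e^{-3\alpha|Y|/2}/n$. By Markov's inequality, with probability at least $0.9$,
$$\sup_{3/4\le t\le1}\partial_t^2\mathcal L(tM)\le\mathcal H:=Cn^2p^2\alpha^2\alpha_w.$$

**Shrinkage.** Write $F=\mathcal L+\lambda\|\cdot\|_\star$, $G=\nabla\mathcal L(M)$, and
$$G_\perp=(I-uu^\top/n)\,G\,(I-vv^\top/n).$$
The matrix $uv^\top/n-G_\perp/\lambda$ is a subgradient of the nuclear norm at $M$. So $\lambda uv^\top/n+G-G_\perp$ is a subgradient of $F$. It is orthogonal to $\mathbf 1\mathbf 1^\top$, and its Frobenius norm is at most $\lambda+\sqrt2\|G\|\le2\lambda$. Therefore
$$F(\hat M_\lambda)-F(M)\ge-2\lambda n\sqrt{\ell(\hat M_\lambda,M)}.$$

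Take $\sigma=\frac14\wedge\frac{\lambda\alpha n}{2\mathcal H}$. Since $\|M\|_\star=\alpha n$ and $\|G\|\le\lambda/2$,
$$F((1-\sigma)M)-F(M)\le-\tfrac12\sigma\lambda\alpha n+\tfrac12\sigma^2\mathcal H\le-\tfrac14\sigma\lambda\alpha n.$$
The matrix $(1-\sigma)M$ is feasible, so
$$\sqrt{\ell(\hat M_\lambda,M)}\ge\frac{\sigma\alpha}8\ge c\left(\alpha\wedge\frac{\lambda}{np^2\alpha_w}\right).\tag{15}$$

**Size of the gradient.** We have
$$G_e=-\frac{2W_e}n\sum_{e'\sim e}\frac{W_{e'}(X_e-X_{e'})}{1+e^{(X_e-X_{e'})(m_e-m_{e'})}}.$$
Take $m_e=\alpha$, and condition on $W_e=1$ and on a value $X_e\in[\alpha+2,\alpha+3]$. The summands are then independent, with second moments at most $Cp$. The $n-2$ equal-sign terms have mean at least $p$. The $n$ opposite-sign terms have mean at least $-p\,\mathbb E(X_e-X_{e'})_-\ge-0.4p$. Chebyshev's inequality gives $|G_e|\ge p/2$ with conditional probability at least $1-C/(np)$.

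In the first row, the number of entries meeting these conditions is binomial with mean of order $np$. The expected number of them with $|G_e|<p/2$ is $O(1)$. For $np\ge C$, that row therefore has squared norm at least $cnp^3$ with probability at least $0.9$. On this event $\lambda\ge c\sqrt{np^3}$, and (15) completes the proof. ∎
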